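# Unfixing Max-Product: When Node-Based MPLP Converges, and When That Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The node-based MPLP algorithm (NMPLP) of Globerson and Jaakkola was introduced as a convergent variant of max-product. We observe that its published update is not the coordinate descent step from which it was derived, and ask whether it converges anyway. On trees there is a sharp degree threshold. If all degrees are at most three, NMPLP converges from any initialization to a unique fixed point, which identifies the MAP assignments. On one fixed tree of maximum degree four, it is undecidable whether NMPLP converges, and also whether it ever outputs the unique MAP assignment. The same holds on large square grids. On graphs with cycles, failure begins at degree three, with an example on four variables.

---

Max-product solves the MAP problem on trees, but may oscillate on graphs with cycles. A successful remedy is to replace it by block coordinate descent in the dual of a linear programming (LP) relaxation. Globerson and Jaakkola [2] derived two algorithms in this way, the edge-based EMPLP and the node-based NMPLP. The second, which they used in their experiments, differs from max-product in a single coefficient per node.

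The derivation of NMPLP ends with a change of variables, after which some of the stored messages are out of date. The resulting algorithm has the intended fixed points, but the descent argument does not apply to it. Later convergence theorems for coordinate descent [9] do not apply either. It is therefore natural to ask whether changing this one coefficient really makes max-product converge.

We answer this question for every bound on the degree, both for trees and for general graphs. The positive results come from a maximum principle that holds up to degree three. At degree four the principle fails. Small oscillations can then drive larger ones, and we use this effect to sustain an arbitrary computation inside the messages. This happens even on a tree, where max-product needed no repair.

## 1 The NMPLP Algorithm and the Star Update

Let $G$ be a finite connected graph with at least two nodes. Node $i$ has neighbors $N(i)$, degree $d_i$ and a finite set of labels. The MAP problem is to maximize $f(\boldsymbol x)=\sum_{ij}\theta_{ij}(x_i,x_j)$, where the potentials are real. NMPLP visits the nodes in a fixed order, and we call one pass a *sweep*. At node $i$ it sets, for all $j\in N(i)$,

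$$\gamma_{ij}(x_j)\leftarrow\max_{x_i}\Big[\theta_{ij}(x_i,x_j)-\gamma_{ji}(x_i)+\rho_i\sum_{k\in N(i)}\gamma_{ki}(x_i)\Big],\qquad \rho_i=\frac2{d_i+1}.\tag{1}$$

The initial messages are arbitrary. The output maximizes each belief $b_i=\sum_k\gamma_{ki}$. This is the algorithm in Fig. 1 of [2], and $\rho_i=1$ gives max-product.

In the derivation, $\gamma_{jk}$ stands for $\max_{x_j}[\theta_{jk}+\sum_{l\ne k}\lambda_{lj}]$, where the $\lambda$ are dual variables. Optimizing over the star of $i$ changes $\lambda_{ij}$, and so should change $\gamma_{jk}$ for $k\neq i$. Eq. 1 leaves $\gamma_{jk}$ as it was until $j$ is visited. Our negative results concern Eq. 1. They do not affect EMPLP, or a star update that recomputes its inputs.

We prove the following, for every node order.

- On trees of maximum degree three, and on single cycles, the beliefs converge for all potentials and initial messages.
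- On every graph of minimum degree at least three, there are potentials in $\{0,-1\}$ and a run of period two. No limit point of this run is a fixed point, contrary to the guarantee stated in [2].
- On a fixed tree of maximum degree four, and on the $75\times75$ grid, convergence is undecidable.

Throughout, we write

$$u_i=\rho_i\sum_k\gamma_{ki},\qquad \delta_{ij}=u_i-\gamma_{ji}\tag{2}$$

for the quantities computed when $i$ is visited, so that $\gamma_{ij}=\max_{x_i}[\theta_{ij}+\delta_{ij}]$. With $\kappa_i=(d_i-1)/2$, they satisfy

$$\delta_{ij}=\sum_{k\ne j}\gamma_{ki}-\kappa_iu_i,\qquad \sum_j\delta_{ij}=\kappa_iu_i.\tag{3}$$

## 2 Fixed Points on Trees

We first show that on a tree there is nothing wrong with the fixed points.

**Proposition 1** *On a tree, NMPLP has at most one fixed point. At that point, the maximizers of $b_i$ are exactly the labels that $i$ takes in MAP assignments.*

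By Eq. 3, fixed point messages are the ordinary max-product messages of the function $F_u(\boldsymbol x)=f(\boldsymbol x)-\sum_j\kappa_ju_j(x_j)$. On a tree they are therefore determined by $u$, and they give exact max-marginals. Since $\sum_k\gamma_{ki}-\kappa_iu_i=u_i$, we get

$$u_i(x_i)=\max_{\hat{\boldsymbol x}:\,\hat x_i=x_i}F_u(\hat{\boldsymbol x}).\tag{4}$$

Suppose that $u\ne u'$ both solve Eq. 4. Among labels where they differ, take one with the largest value $L$ of $\max(u,u')$, say $u_i(x_i)=L>u_i'(x_i)$. Extend $x_i$ to an assignment with $F_u(\boldsymbol x)=L$. Then $u_j(x_j)\ge L$ for all $j$, so $u_j'(x_j)\le u_j(x_j)$ by the choice of $L$. Hence $u_i'(x_i)\ge F_{u'}(\boldsymbol x)\ge L$, a contradiction.

Now let $L=\max F_u$, which equals $\max u_i$ for every $i$. Every assignment has $f(\boldsymbol x)\le(1+\sum_j\kappa_j)L$, with equality exactly when it maximizes $F_u$. Together with Eq. 4, this proves the second claim.

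## 3 Convergence Properties

**Proposition 2** *On a tree of maximum degree at most three, the NMPLP messages converge to a fixed point, for all potentials, initial messages and node orders. On a single cycle the same holds up to additive constants in the messages, and the beliefs converge.*

We prove the claim for trees here. App. B gives the changes needed for cycles.

**A maximum principle.** Let $\gamma^t_{ji}$ be the message that $i$ reads in sweep $t$, and let $u_i^t,\delta^t_{ij}$ be the values it computes. We disregard the first few sweeps, so that every message involved was produced by Eq. 1. Define

$$m^t_{ji}=\gamma^t_{ji}+\delta^{t-1}_{ij},\qquad W^t_{ji}=2m^t_{ji}-u_i^{t-1},\qquad V^t_{ij}=2u_i^t-m^t_{ji}.$$

These are functions of $x_i$, and $W^t_{ji}=u_i^{t-1}+2(\gamma^t_{ji}-\gamma^{t-1}_{ji})$. Substitution gives

$$u_i^t=\Big(1-\frac{\rho_id_i}2\Big)u_i^{t-1}+\frac{\rho_i}2\sum_kW^t_{ki},\tag{5}$$

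$$V_{ij}^t=\Big(\frac32-\rho_id_i\Big)u_i^{t-1}+\rho_i\sum_{k\ne j}W^t_{ki}+\Big(\rho_i-\frac12\Big)W^t_{ji}.\tag{6}$$

Eq. 5 is a convex combination with positive weights. Eq. 6 is a convex combination exactly when $d_i\le3$, and its weights are positive when $d_i\le2$.

Let $E_{ij}(x,y)=\theta_{ij}(x,y)+\delta_{ij}(x)+\delta_{ji}(y)$, using the latest values of $\delta$. Its maximum over $y$ is $m^t_{ji}(x)$ just before $i$ is visited in sweep $t$, and $u_i^t(x)$ just after.

Call $y$ a *witness* for $x$ if it attains the maximum defining $\gamma^t_{ji}(x)$. Consider the visit to $j$ that produced this message, and let $E^-$ be the value of $E_{ij}(x,y)$ just before it. Then $E^-\le u_i^{t-1}(x)$ and $E^-\le m_{ij}(y)$. Also $m^t_{ji}(x)=E^-+u_j(y)-m_{ij}(y)$, where the quantities at $j$ belong to that visit. It follows that

$$W^t_{ji}(x)\le V_{ji}(y),\quad\text{with equality only if } m_{ij}(y)=u_i^{t-1}(x).\tag{7}$$

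By Eqs. 5–7 and induction, all $u$ and $W$ are bounded above along any run.

**A conservation law.** Take a connected node set $C$ and a label $x_i$ for each $i\in C$. For each edge leaving $C$, take a label at its outer end whose value of $\delta$ on that edge is constant in time. Suppose $L$ bounds $u$ and $W$ at the labels $x_i$ at all times. Put $z_i=L-u_i(x_i)\geq0$, and evaluate each $E$ at the chosen labels. By Eq. 3, the quantity

$$Q=\sum_{e\text{ meeting }C}(L-E_e)-\sum_{i\in C}\kappa_iz_i$$

depends only on $L$, the potentials and the constant outer values of $\delta$.

An edge leaving $C$ at $i$ has $L-E_e\ge z_i$. Consider an inner edge $ij$, where $j$ was visited more recently than $i$. We have $E_{ij}\le u_j$. Also, $E_{ij}$ is at most the next value of $m_{ji}$, which is at most $(L+u_i)/2$. So $L-E_{ij}\ge\max(z_j,z_i/2)$, and

$$Q\ge\sum_{\text{inner }ij}\Big[\max\Big(z_j,\frac{z_i}2\Big)-\frac{z_i+z_j}3\Big]+\sum_{e\text{ leaving at }i}\frac{2z_i}3+\sum_{i\in C}\frac{3-d_i}6z_i.\tag{8}$$

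Each bracket is nonnegative and vanishes only if $z_i=2z_j$. Some node of $C$ has degree at most two or has an edge leaving $C$. By connectivity, the right side is positive for every nonzero $z\ge0$.

Take $C$ to be the whole tree, with any assignment. The right side of Eq. 8 is continuous and positively homogeneous, so $z$ is bounded in time. Thus $u$ is bounded. Eq. 3 then bounds all messages, by induction from the leaves.

**The limit set is one point.** Let $\Omega$ be the set of limit points of the messages at the ends of sweeps. It is compact and a sweep maps it onto itself. Each of its points therefore lies on a run in $\Omega$ that is infinite in both directions.

Let $S$ be the set of labels whose incoming messages are the same at all points of $\Omega$. Suppose some label is not in $S$. Let $L$ be the largest value of $u$ or $W$ at labels outside $S$, over all runs in $\Omega$. It is attained, by compactness.

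We first show that $L$ is attained by $u$. Suppose $W^t_{ji}(x)=L$ with $x\notin S$, and let $y$ be a witness.

- If $y\in S$, then $\gamma^t_{ji}(x)\le\gamma^{t-1}_{ji}(x)$, and so $u_i^{t-1}(x)=L$.
- If $y\notin S$, then Eqs. 6 and 7 give $V_{ji}(y)=L$. When $d_j\le2$, this forces a value $u_j(y)=L$. When $d_j=3$, it forces $W_{kj}(y)=L$ for $k\ne i$, and we repeat the argument there.

The repetition follows a path without backtracking, so it ends.

Fix a run in which $u_i^t(x)=L$ for some $x\notin S$, and call such a label *frozen*. By Eq. 5, its values of $u$ and $W$ equal $L$ at all times up to $t$. Its incoming messages are therefore constant up to $t$.

For a neighbor $j$, take a witness $y$ at time $t$. If $y\notin S$, equality in Eq. 7 gives $V_{ji}(y)=m_{ij}(y)=L$. Then $u_j(y)=L$, and $y$ is frozen too. In either case $E_{ij}(x,y)=L$ at all sufficiently early times.

Continuing outward from $i$, we obtain a subtree $C$ of frozen labels, with labels from $S$ at the outer ends of the edges leaving it. At early times $z=0$ and all $E_e=L$, so $Q=0$. But $Q$ has the same value at all times on all runs in $\Omega$. Eq. 8 now shows that $z=0$, and hence that all $E_e=L$, on all these runs.

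The equations $E_e=L$ and $\sum_j\delta_{ij}(x_i)=\kappa_iL$ determine every $\delta_{ij}(x_i)$ with $i\in C$, by elimination from the leaves of $C$. They therefore determine $\gamma_{ji}(x_i)=L-\delta_{ij}(x_i)$. So $x\in S$, a contradiction. Thus $\Omega$ is a single point, which proves Prop. 2 for trees.

When $G$ has cycles, the path in this argument need not end, and the conclusion can fail.

**Proposition 3** *On every graph of minimum degree at least three, and for every node order, there are potentials in $\{0,-1\}$, with $2d_i$ labels at node $i$, for which NMPLP has a run of least period two. In particular, this happens on $K_4$ with six labels.*

The labels of $i$ are pairs $(k,\sigma)$ with $k\in N(i)$ and $\sigma=\pm1$. We say that such a label points at $k$. Set $\theta_{ij}=0$ in the following two cases, and $\theta_{ij}=-1$ otherwise.

- Each of the two labels points at the other node.
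- Exactly one does. The signs are equal if the pointing node is the earlier of the two in the order, and opposite if it is the later.

Let $p^t_\sigma=0$ if $\sigma=(-1)^t$, and $p^t_\sigma=-1$ otherwise. We claim that there is a run with

$$\gamma^t_{ji}(k,\sigma)=\begin{cases}0&k=j,\\ p^t_\sigma&k\ne j.\end{cases}$$

Initialize with the values for $t=1$. Suppose $j$ has read messages of this form, and let $A_j=\rho_j(d_j-1)\ge1$. Then $\delta_{ji}(k,\sigma)$ is $A_jp_\sigma$ if $k=i$, and $(A_j-1)p_\sigma$ otherwise. All these values are nonpositive, and one of the two labels pointing at $i$ has value $0$.

A label of $i$ that points at $j$ therefore receives $0$. Any other label $(k,\sigma)$ has potential $0$ with exactly one label of $j$. That label contributes $A_jp^t_\sigma$, where $t$ is the sweep in which $i$ reads the message. The message is thus $0$ if $p^t_\sigma=0$, and $\max(-A_j,-1)=-1$ otherwise. This proves the claim.

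## 4 Beyond Degree Three: Undecidability

Fix a two-counter machine for which it is undecidable whether it halts from given initial counter values. Such a machine exists by [6].

**Proposition 4** *Suppose all nodes within distance $36$ of some node of $G$ have degree four, and fix any node order. There are rational potentials on $G$ with a unique MAP assignment, and a computable map from machine inputs to rational initial messages, such that:*

- *If the machine halts, NMPLP reaches a fixed point in finitely many sweeps, and then outputs the MAP assignment.*
- *If it does not halt, the beliefs do not converge, and the output after every sweep differs from the MAP assignment.*

*If every node in this ball has an earlier neighbor, the initial messages can be zero, with the input encoded in the potentials instead.*

The last condition holds for a tree in breadth-first order from a leaf, and for a grid in row order. It follows that, even on one fixed tree with zero initial messages, no computable function of the potentials bounds the time that convergent runs need to find the MAP assignment.

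The proof first prescribes how each label's messages evolve, and then chooses potentials that produce this evolution.

**Tracks.** We work on the universal cover of $G$, the tree of non-backtracking walks from the center of the ball. Call its root $v_0$. Nodes of depth at most $36$ have degree four.

A *track* at a node consists of one bounded input sequence $\gamma_k^s$, $s\in\mathbb Z$, for each neighbor $k$. It determines $u^s$ and $\delta_k^s$ by Eq. 2. For tracks $x,y$ at adjacent nodes, write $\gamma_x,\delta_x,\gamma_y,\delta_y$ for their components on the common edge. A number $c$ is *admissible* for this pair if

$$\gamma_x^s\ge c+\delta_y^{s-1}\quad\text{and}\quad\gamma_y^s\ge c+\delta_x^{s-1}.\tag{9}$$

The input $\gamma_x$ is *supported* if $\gamma_x^s=\max[c+\delta_y^{s-1}]$ over some finite list of admissible pairs $(y,c)$. Conditions linking two tracks are required only for $s\ge D$, where $D$ is fixed below.

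Every node carries the *ground* track, whose inputs are zero. Ground tracks support one another with $c=0$.

Suppose we add finitely many tracks, all with supported inputs. Let the labels of a node of $G$ be the ground and the added tracks lying over that node. For each pair of labels, let $\theta$ be the largest constant listed for it. Give unlisted pairs a constant so negative that they never attain a maximum.

Choose integers $\tau(v)$ on the cover such that $\tau$ increases by one along each edge from its earlier to its later endpoint. This is possible because the cover is a tree. Identify sweep $t$ at $v$ with time $s=2t+\tau(v)$. Shift $\tau$ so that these times exceed $D$ for $t\geq0$ wherever there are added tracks.

Each visit then reads messages sent at time $s-1$. By Eq. 9 and support, the tracks form a run of NMPLP, with initial messages read off from them. It remains to construct the tracks.

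**Signals.** A *signal* is a bounded real sequence. Write $(\zeta\phi)^s=\phi^{s-1}$ and $Z=\zeta^2$. A signal $\phi$ is *available at level* $\Lambda$ on a directed edge $v'\to v$ if there is a finite list of pairs $(y,c)$, with $y$ a track at $v'$, such that

$$\phi^s=\max[c+\delta_y^{s-1}],\qquad \gamma_y^s-c\ge\Lambda\ \text{ for every pair in the list}.$$

The ground makes $0$ available at every level $\Lambda\le0$. A maximum of signals available at level $\Lambda$ is available at that level. Subtracting a constant from a signal raises its level by that constant.

We will use the following *support rule*. Suppose $\phi$ is available at level $\Lambda$, and a track $x$ has input $\phi+a$ on this edge, with $a$ constant. Then this input is supported provided that

$$u_x-\phi\le\Lambda.\tag{10}$$

Indeed, the constants $c+a$ reproduce the input. They are admissible because $c+a+\delta_x^{s-1}=c+(u_x-\phi)^{s-1}\le c+\Lambda\le\gamma_y^s$.

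A *formula* is an expression built from given signals by rational linear combinations, maxima and the delay $Z$. Put $h=35$, and fix an edge $e_0$ directed out of $v_0$.

**Proposition 5** *Suppose finitely many signals of absolute value at most $1$ are available on $e_0$ at level $-3$. Consider finitely many formulas in them, bounded in absolute value by a rational $A>0$. By adding finitely many tracks, we can make $g\zeta^{D_0}\phi$ available at level $-3-125(1+A)$, for every formula $\phi$, on every edge directed from depth $h+1$ to depth $h$. Here $g\in[1,2]$ is rational and $D_0+h+1$ is even.*

*The added tracks have supported inputs and $\sup_s u^s<0$. Each is a continuous function of boundedly many recent signal values. These functions, the listed constants, $g$ and $D_0$ do not depend on the values of the signals.*

The proposition is proved in App. A. Its outputs have a lower level than its inputs, so it cannot by itself close a feedback loop. The next construction recovers the lost level.

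**Clusters.** Given a signal $\psi$ and a number $\ell$, we place one track at each node of depth at most $h$. Define

$$M(Z)=\begin{pmatrix}5/6&Z/2\\1/6&Z/2\end{pmatrix},\qquad \begin{pmatrix}q_k\\p_k\end{pmatrix}=\zeta^{h-k}M(Z)^k\,\xi\,\psi\quad(0\le k\le h).\tag{11}$$

Here $\xi=(5/2,-3/2)^{\mathsf T}$ on one branch of $v_0$ that does not contain $e_0$, and $\xi=(0,1)^{\mathsf T}$ on the other three. The track at depth $k$ has input $q_k+5\ell/8$ from each child. If $k\geq1$, it has input $\zeta p_{k-1}+5\ell/8$ from its parent.

The root has $u=\ell+\zeta^h\psi$, and $\delta=p_0+3\ell/8$ on each branch. For $k\ge1$, Eq. 11 gives

$$\tfrac15(6q_k-3\zeta p_{k-1})=\zeta^{-1}q_{k-1},\qquad \tfrac15(q_k+2\zeta p_{k-1})=p_k.$$

Up to the constant $3\ell/8$, the left sides are the values of $\delta$ toward the parent and toward a child. So on every inner edge, $c=\ell/4$ gives equality in both parts of Eq. 9. Only the boundary inputs at depth $h$ need outside support. By Eq. 10, it suffices that $q_h$ be available at level $\ell+\sup p_h$.

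Each of $q_h,p_h$ has the form $B(Z)\psi$, for one of four polynomials $B$. The key fact is that $M(-1)$ has eigenvalues $\mu_\pm=(1\pm\sqrt{13})/6$, both inside the unit circle. A large oscillation at the root therefore needs only a small one at the boundary.

Explicitly, each entry of $M(-1)^k\xi$ is $\alpha\mu_+^k+\alpha'\mu_-^k$ with $|\alpha|,|\alpha'|\le4$. Since $\mu_+^{35}<10^{-4}$, we get $|B(-1)|\le1/2000$.

Let $P(Z)=\frac1N\sum_{k=0}^{N-1}(-Z)^k$, and let $\|\cdot\|_1$ be the sum of absolute coefficients. Then $\|P\|_1=1$ and $\|(1+Z)P\|_1=2/N$. Since $1+Z$ divides $B-B(-1)$, we can fix $N$ so that all four polynomials satisfy

$$\|BP\|_1\le1/1000.\tag{12}$$

**The machine.** Encode a configuration as a vector $w$ holding the two counters and an indicator $w_I$ for each instruction $I$. One machine step is a formula $F(w)$, obtained by adding up the following contributions.

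- An increment instruction $I$ adds $w_I$ to its counter and passes $w_I$ to the next indicator.
- A test-and-decrement instruction on a counter of value $n$ subtracts $\min(w_I,n)$ from it. It passes that amount to the nonzero successor, and the rest of $w_I$ to the zero successor.
- The halting indicator, denoted $H$, passes its value to itself.

Take positive parts so that $F\ge0$. The map $F$ is positively homogeneous, so it also acts correctly on rescaled configurations.

**Closing the loop.** The state consists of signals $a,b$ and the coordinates of $w$, all in $[0,1]$. Define

$$r=P(Z)\big[(a-H)^+-(b-H)^+\big],$$

so that $|r|\le1$. Let $K_0=\max(2N,1000)$. Choose a rational $\epsilon_0>0$ such that $\epsilon_0\|F(w)\|_\infty\le\|w\|_\infty/4$ and $\epsilon_0\|B\|_1\|F(w)\|_\infty\le1$ on the unit cube.

Assume for now that the state signals are available on $e_0$ at level $-3$. Apply Prop. 5 to the formulas $B(Z)[\pm K_0r]$ and $B(Z)[\pm K_0r+\epsilon_0F_m(w)]$, for all coordinates $m$. By Eq. 12, we may take $A=K_0/1000+1$. Put $K=gK_0$ and $\epsilon=g\epsilon_0$.

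The boundary signals of all clusters with

$$\psi=\pm\zeta^{D_0}Kr\quad\text{or}\quad\psi=\zeta^{D_0}[\pm Kr+\epsilon F_m(w)]\tag{13}$$

are now available at level $-253-K_0/8$. Also $|p_h|\le2A$. Their boundary inputs are therefore supported whenever $\ell\le-K/2$. We add clusters of two kinds.

- *Beacons.* These are the two clusters with $\psi=\pm\zeta^{D_0}Kr$ and $\ell=-K/2$.
- *Lifts.* For each $\psi$ in Eq. 13, take the cluster with $\ell=-K-2$ and omit the branch containing $e_0$. The root's input from that branch is constant. The ground supports it, because the root has $u\le\ell+K+1<0$.

A lift makes $\zeta^{h+1}\psi$ available on $e_0$ at level $-K-2$, using $c=-3\ell/8$. Subtracting $K-1$ or $K$ restores a level of at least $-3$. Put $D=D_0+h+1$ and $\sigma=(-1)^{D/2}$. Taking maxima, we see that the state signals are indeed available at level $-3$, provided that for $s\ge0$

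$$\begin{aligned}a^{s+D}&=(\sigma Kr^s-K+1)^+,\qquad b^{s+D}=(-\sigma Kr^s-K+1)^+,\\ w^{s+D}&=(\epsilon F(w^s)+K|r^s|-K)^+.\end{aligned}\tag{14}$$

We take Eq. 14 as their definition, and note that it preserves the range $[0,1]$. There is no circularity. The numbers $g$ and $D$ are fixed first, Eq. 14 then defines the signals, and the signals define the tracks. Every input is now supported. The potentials are rational and do not depend on the initial state.

**The run.** Let $\chi$ be the periodic sequence $1,1,-1,-1,\dots$, with positive and negative parts $\chi^\pm$. For $s<D$, set $a=\chi^+$ and $b=\chi^-$, and let $w$ be the initial configuration $w_0$, scaled into the unit cube. We may assume that it has $H=0$.

By induction, $a=\eta\chi^+$ and $b=\eta\chi^-$ for a signal $\eta\in[0,1]$ that satisfies

$$|r^s|=\frac1N\sum_{k<N}(\eta^{s-2k}-H^{s-2k})^+,\qquad 1-\eta^{s+D}=\min\{1,K(1-|r^s|)\}.\tag{15}$$

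Up to and including the halting step, we have $\eta^s=1$ and $w^s=\epsilon^nF^n(w_0)$ on the block $nD\le s<(n+1)D$.

Suppose the machine never halts. Then $r=\chi$. At $v_0$, the two beacon labels have beliefs $\frac52(-K/2\pm K)$, and they exchange these values in every sweep. The ground has belief $0$. So the beliefs do not converge, and the ground is never selected at this node.

Suppose the machine halts. Then $H>0$ on a whole block, and $\eta<1$ on the whole next block. Since $K\ge2N$, Eq. 15 gives $1-\eta^{s+D}\ge\min\{1,2(1-\eta^s)\}$. Hence $\eta$, then $r$, and then $w$ become zero permanently. All tracks become constant, and all except the ground have $u<0$. NMPLP has reached a fixed point and selects the ground everywhere.

**The MAP assignment.** In both cases the run is asymptotically periodic. Let bars denote limiting averages over sweeps. Every label other than the ground has $\bar u<0$; for a cluster label, $\bar u=\ell$. Averaging the inequalities implied by Eq. 1 gives

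$$\theta_{ij}+\bar\delta_{ij}+\bar\delta_{ji}\le\min(\bar u_i,\bar u_j)\le\tfrac12(\bar u_i+\bar u_j).$$

Summing over edges and using Eq. 3, we get $f(\boldsymbol x)\le\frac12\sum_i\bar u_i(x_i)$. The ground assignment has value $0$, so it is the unique MAP assignment.

**Zero initialization.** An initial message from an earlier neighbor is overwritten before it is read. Under the last condition of Prop. 4, we can therefore adjust the initial messages $\gamma^0$ so that $\sum_k\gamma^0_{ki}=0$ at every node. Replace $\theta_{ij}$ by $\theta_{ij}-\gamma^0_{ji}(x_i)-\gamma^0_{ij}(x_j)$. This preserves $f$. The run from zero now has messages $\gamma-\gamma^0$ and the same beliefs as before. This completes the proof of Prop. 4.

## 5 Related Work

Node updates of the form of Eq. 1 are dual descent steps when $\rho_id_i\le1$; see the taxonomy of Tourani et al. [8]. This covers node-wise diffusion, with $\rho_i=1/d_i$, and the convex max-product algorithm of Hazan and Shashua [3], with $\rho_i=1/(d_i+1)$. The NMPLP coefficient is exactly twice the latter. Ruozzi and Tatikonda [7] study a broad family of related reweightings and their behavior on graph covers. We have not found the discrepancy between Eq. 1 and the star update analyzed in the literature.

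The closest convergence theorem is that of Voráček and Werner [9], who prove that the iterates of max-sum diffusion and max-marginal averaging converge. Their argument uses an energy that decreases with each coordinate step. Prop. 2 concerns updates that overshoot, with $\rho_id_i$ as large as $3/2$. They also give a cycling example, but for a different method, the mid-point rule.

On regular graphs, Eq. 1 is tree-reweighted max-product [10] with uniform weights, up to a scaling of the potentials. Kolmogorov [4] reported that the updates of [10] need not converge. We know of no earlier proof that such an update can cycle on a tree, or that its convergence there is undecidable.

Proving undecidability for piecewise affine dynamics by running a counter machine on a shrinking scale follows Blondel et al. [1]. The new ingredient here is the realization of such dynamics by Eq. 1, and in particular the clusters that make feedback possible.

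## 6 Conclusion

As published, NMPLP converges for all potentials on graphs of maximum degree two and on trees of maximum degree three. Neither bound can be raised, and at degree four convergence is undecidable even on a tree. Implementations that rely on dual descent should use EMPLP, or recompute the inputs of each star.

These are worst-case results. Prop. 4 uses a large constant number of labels and exactly tuned potentials. It makes no claim about damped updates, perturbed potentials or the Potts instances tested in [2].

## A Proof of Proposition 5

**One step.** Suppose signals $\phi_k$ with $|\phi_k|\le A'$ are available at level $\Lambda\le0$ on the four edges into a node, where $A'>0$. Some of them may be zero. Put $\ell=\Lambda-2A'$, and add the track with inputs $\phi_k+5\ell/8$. It has

$$u=\ell+\tfrac25\sum_l\phi_l\le-\tfrac25A',\qquad \delta_k=\psi_k+\tfrac38\ell,\qquad \psi_k=\tfrac25\sum_{l\ne k}\phi_l-\tfrac35\phi_k.$$

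Since $u-\phi_k=\ell+\psi_k\le\Lambda$, its inputs are supported by Eq. 10. With $c=-3\ell/8$, it makes $\zeta\psi_k$ available on the edge toward $k$ at level $\Lambda-3A'$. We say that the step costs $3A'$.

In particular, a single signal can *pass* a node with gain $2/5$, or *reflect* with gain $-3/5$. All tracks below are added by such steps, at depth at most $h+1$.

**Evaluating formulas.** Fix an edge $j\to i$, and let $k_1,k_2,k_3$ be the other neighbors of $i$. Given $\phi_1,\phi_2,\phi_3$ on this edge, pass each $\phi_n$ to $k_n$ and reflect it back. Combine the three at $i$ and take the output toward $k_1$. Reflect it at $k_1$, pass it through $i$, and reflect it at $j$. On the original edge we obtain

$$\alpha\zeta^6(3\phi_1-2\phi_2-2\phi_3),\qquad \alpha=108/5^6.$$

The triples $(\phi,\phi,0)$ and $(\phi,\phi,\phi)$ give $\phi$ and $-\phi$ with a common gain and delay. The triples $(0,\phi,\phi')$ and $(0,\phi,0)$ give $\phi+\phi'$ and $\phi$ with a common gain and delay.

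By applying these operations in layers and clearing denominators, we obtain any finite list of rational linear combinations, up to a common positive rational gain and a common even delay. Maxima need no new tracks. Two reflections give $\frac9{25}Z\phi$, and a rational combination corrects the factor.

Formulas commute with delays and positive scaling. So any finite list of formulas can be evaluated, again up to a common positive gain and even delay.

**Amplification.** From $\pm2\phi$ and $\pm3\phi$ on $j\to i$, two steps produce $\pm\frac{18}{25}Z\phi$ on all four edges into $i$. For this, reflect $\pm2\phi$ twice, and send $\pm3\phi$ to each $k_n$ and back.

Now suppose $\pm\phi$ are available on all four edges, with $|\phi|\le A'$. Suitable choices of signs give $\pm\frac95\zeta\phi$ on every outgoing edge. Reflection returns $\pm\frac{27}{25}Z\phi$ on all four incoming edges. This round costs less than $9A'$.

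**Assembly.** We use three stages.

1. Attenuate the given signals by $n$ double reflections on $e_0$. The amplitudes fall geometrically, so the total cost is at most $8$, whatever $n$ is.
2. Carry the signals to each target edge by passes and reflections. The gains are nonzero rationals, and the walk lengths all have the parity of $h+1$. Their differences can therefore be compensated within the formulas. At every target, evaluate the entire compensated list and prepare the amplifier. This yields the required formulas with one common gain and delay. The gain and the cost of this stage are both proportional to $(9/25)^n$. Choose $n$ so that both are less than $1$.
3. Amplify until the gain $g$ is first at least $1$. Then $g<27/25$, and the cost is at most $9A\sum_{k\ge0}(25/27)^k<125A$.

The total cost is less than $125(1+A)$. All choices depend only on the formulas and the stated bounds, which proves the proposition.

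## B Proof of Proposition 2 for Cycles

We use the following theorem [5, Ch. 4]. If a self-map of a finite-dimensional space is nonexpansive in a polyhedral norm, then each of its bounded orbits converges to a periodic orbit.

On a cycle, $\delta_{ij}=\frac23\gamma_{ki}-\frac13\gamma_{ji}$, where $k$ is the other neighbor of $i$. A sweep is therefore nonexpansive in the maximum norm. Let $\nu$ be the vector equal to $1$ on clockwise messages and $-1$ on the others. A sweep commutes with adding multiples of $\nu$, and these do not change $u$ or the beliefs. So it induces a nonexpansive map on the quotient by $\nu$, whose norm is polyhedral.

Eqs. 5–8, with $C$ the whole cycle, show that $u$ is bounded. The range of each message over its labels is at most the range of its potential. Hence $E$ is bounded too. Thus $\delta_{ij}+\delta_{ji}$ and $\delta_{ij}+\delta_{ik}$ are bounded, and the run is bounded in the quotient. It converges there to a periodic orbit.

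Lift this orbit to a run that is infinite in both directions. Its values of $u$ and $W$, and its message increments, are periodic. Let $S$ be the set of labels with constant incoming messages. If some label lies outside $S$, let $L$ be the largest value of $u$ or $W$ at such labels.

The witness argument of Sec. 3 ends after one step, since all degrees are two. It gives a frozen label outside $S$. That label's message increments vanish at all early times, and hence always, a contradiction. So the limiting orbit is a fixed point.
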